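# Zero-Error Unsupervised Speech Recognition at the Syllable Level: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (UASR) learns a recognizer from speech and text that are never paired. The main theorem of Wang et al. (2025) states that this can be done without error by fitting one language model per modality while bounding the entropy of their shared representation. We give a short, self-contained proof. An encoder that merges two syllables makes the transition matrix singular. The entropy bound then leaves only a relabeling that preserves the language, and such a relabeling fixes every eigenvector of that matrix. For first-order languages, this removes the rank theorem on which the earlier proof depends, and sentences of two syllables suffice. For higher-order languages, only the last step uses the rank property, and an example shows that this step needs some such condition.

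## 1 Introduction

Speech recognizers are normally trained on transcribed audio, which most languages lack. UASR replaces transcripts with the statistics of a separate text corpus. This raises a basic question: when does an objective that sees only the two marginal distributions recover the true recognizer?

Wang et al. (2025) answer this for SylCipher, a syllable-level system. Their main theorem (Theorem 1, stated in full as Theorem 2) makes three claims about every minimizer of an entropy-constrained objective. The encoders are invertible, the induced recognizer reproduces the text distribution, and it makes no errors.

Their proof relies on the *positional unigram matrix*, whose rows are the token distributions at successive positions. It imports from Wang et al. (2023) a theorem that this matrix has full column rank. That theorem is used twice: in a lemma on invertibility, which marginalizes over whole sentences, and again for recovery. Full rank also requires sentences at least as long as the vocabulary is large.

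We work instead with the first transition of a sentence. Our contributions are the following.

1. We prove invertibility by comparing two rows of the transition matrix. This replaces the earlier lemma, whose proof has a gap.
2. We prove zero-error recovery for first-order languages by a two-line eigenvector argument. It needs no rank theorem and works for every sentence length $L\ge2$.
3. For higher-order languages, we prove invertibility and distribution matching by the same argument. Recovery needs only distinct columns in the positional unigram matrix, which is weaker than full rank. We show that this condition cannot simply be omitted.

**Paper organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the objective and the guarantee. Section 5 examines the hypotheses, and Section 6 concludes. The complete proof is in Appendices A and B.

## 2 Related work

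**Theory of unsupervised speech recognition.** Wang et al. (2023) introduced the spectral conditions used here and linked recovery to the rank of the positional unigram matrix. Wang et al. (2025) proposed the objective and the theorem that we reprove. A later version (Wang et al., 2026) retains their invertibility lemma and entropy argument. Our opening reduction condenses theirs. Our entropy step is their concavity argument written as a mutual information, which here is the Jensen–Shannon divergence (Lin, 1991). Yang et al. (2026) bound the recognition error under a full-rank condition and observe that interchangeable labels prevent recovery.

**Symmetries of graphs.** Godsil (2010, Lemma 1.1) shows that a graph automorphism fixing a controllable vertex set is the identity. Eigenvector versions of this fact appear in graph matching (Fiori & Sapiro, 2014; Aflalo et al., 2015). Our Lemma 1 is that known argument, applied to a transition matrix.

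## 3 Syllable-level unsupervised speech recognition

Let $X\in\mathcal X^T$ be a sequence of speech frames and $Y\in\mathcal Y^L$ a sequence of text syllables. The true recognizer $y^*$ labels each frame with a syllable. We also write $y^*(x)\in\mathcal Y^L$ for the transcript of an utterance $x$. The corpora are *matched*:

$$y^*(X)\sim p_Y. \tag{1}$$

The vocabulary $\mathcal Y$ consists of the $n$ symbols that occur in $Y$ with positive probability. Syllable sequences are padded or truncated to length $L$, and padding counts as a symbol.

A pooler $m$ averages the frames within each segment, and a tokenizer $c$ quantizes the averages. This produces speech tokens $\tilde X=c\circ m(X)\in\tilde{\mathcal X}^L$. Their positional unigram matrix is $P_{ia}=\Pr[\tilde X_i=a]$.

Following Wang et al. (2023), consecutive blocks of $N$ speech tokens form a Markov chain with initial distribution $\pi$ and transition matrix $A$. A sentence has at least two blocks. We call the language *first-order* if $N=1$. Assumptions 1–2 of that paper are the following (see also Section 6).

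- **(L1)** $A$ is diagonalizable, its eigenvalues are nonzero, and at least $n$ of them are distinct.
- **(L2)** At least $n$ distinct eigenvalues have a right eigenvector $u$ with $\pi^\top u\neq0$.

## 4 UASR via an entropy constraint

### 4.1 Objective

For $Z\in\{\tilde X,Y\}$, an encoder $f_Z$ with values in $\mathbb R^{L\times d}$ and a post-net $g_Z$ define the language model

$$q_Z(z)=\prod_{i=1}^L g_{Z,i}\big(z_i\mid f_Z(z^{<i})\big), \tag{2}$$

where $z^{<i}$ is $z$ with positions $i,\dots,L$ masked. Let $S$ be a fair coin independent of the data. Let the shared representation $E$ be $f_{\tilde X}(\tilde X)$ on heads and $f_Y(Y)$ on tails. The objective is

$$\min_{f_{\tilde X},\,g_{\tilde X},\,f_Y,\,g_Y}\ D_{\rm KL}(p_{\tilde X}\|q_{\tilde X})+D_{\rm KL}(p_Y\|q_Y)\quad\text{s.t.}\quad H(E)\le H(Y). \tag{3}$$

**Model class.** We use two properties of the models, both present in the original analysis.

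- **(M1)** Each model gives positive probability to every opening block of $N$ tokens that has no immediate repeat.
- **(M2)** For some set of $n$ code vectors, every bijection from tokens to codes is an available encoder, with which the post-net can make the divergence arbitrarily small.

The softmax post-nets of Wang et al. (2025) satisfy (M1), since all their probabilities are positive. The weaker form also admits models that forbid immediate repeats, as an exact fit under true boundaries must.

Their achievability step presupposes (M2) when it takes $g=p\circ f^{-1}$. For softmax post-nets with $N=1$ and $d\ge n$, it holds automatically. Take one-hot codes and a nonzero mask code. Use logits $\log(\pi+\epsilon)$ at the first position and $\log(A_{a\cdot}+\epsilon)$ after token $a$, and let $\epsilon\to0$.

### 4.2 Theoretical guarantee

**Theorem 1.** *Under the conditions listed in Appendix A, every minimizer of (3) has invertible encoders, and the recognizer*

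$$q^*_{Y|X}(y\mid x)=\mathbb 1\big[f_Y^{*-1}\circ f^*_{\tilde X}\circ c\circ m(x)=y\big] \tag{4}$$

*reproduces the text distribution and transcribes every utterance correctly.*

Besides basic linear algebra, the proof uses only two textbook facts (Cover & Thomas, 2006, Chapter 2). The divergence $D_{\rm KL}(p\|q)$ is nonnegative and vanishes only if $p=q$. The mutual information $I(E;S)=H(E)-H(E\mid S)$ is nonnegative and vanishes only if $E$ and $S$ are independent.

## 5 Examples

These examples explain the hypotheses. The proof does not depend on them.

**Rank alone does not give invertibility.** Appendix C of Wang et al. (2025) argues that two tokens with the same code have equal columns in $P$. The computation exchanges the tokens where they are conditioned on, but overlooks the factor that predicts the token itself.

For a counterexample to that step, take two independent binary tokens with distributions $(\frac13,\frac23)$ and $(\frac23,\frac13)$. A constant encoder with softmax post-nets fits them exactly, yet $P$ is invertible. What excludes this language is the zero eigenvalue of $A$, which is the property our proof uses.

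**Some positivity is needed.** Take $N=1$ and two alternating syllables, so that $A$ has eigenvectors $(1,\pm1)$ with eigenvalues $\pm1$. For $\pi=(\frac13,\frac23)$, (L1) and (L2) hold and an exact fit satisfies (M1), so the theorem is not vacuous. For $\pi=(1,0)$, (L1) and (L2) still hold, but the sentence is deterministic. Without (M1), constant encoders would then minimize (3).

**Higher-order recovery needs more than (L1) and (L2).** Take $N=2$, tokens $0,1,2$, and one frame per syllable. Start uniformly on the six blocks in the paths

$$01\to21\to20,\qquad 02\to12\to10.$$

Along each path, stay at the current block with probability $\frac13,\frac12,1$ respectively, and otherwise advance. Make the unused blocks $00,11,22$ absorbing. No sentence has an immediate repeat, and

$$A=\operatorname{diag}(M,M,I_3),\qquad M=\begin{pmatrix}1/3&2/3&0\\0&1/2&1/2\\0&0&1\end{pmatrix}.$$

The eigenvalues $\frac13,\frac12,1$ of $M$ have eigenvectors $(1,0,0)$, $(4,1,0)$ and $(1,1,1)$. Extended by zeros, each has positive inner product with $\pi$. Hence (L1) and (L2) hold.

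However, exchanging $1$ and $2$ preserves the language. Two injective encoders that differ by this exchange, with exact post-nets, minimize (3) and give a wrong recognizer. Columns $1$ and $2$ of $P$ also coincide. So for $N\ge2$, neither recovery nor the rank property used in the earlier proof follows from (L1) and (L2).

## 6 Conclusion

The SylCipher guarantee follows from three short observations. An exact fit keeps syllables apart, the entropy bound aligns the two encodings, and the language has no relabeling symmetry.

**Limitations.** For $N\ge2$, our zero-error claim assumes that $P$ has distinct columns. If full rank is granted, as in the earlier proof, this holds and the original statement follows for every $N$. We keep the condition explicit because of the last example.

Wang et al. (2025) cite (L1) and (L2) by number only. We have restated them from memory of Wang et al. (2023), and the last example concerns that wording. Our proof uses no result of that paper.

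Like the original, the theorem concerns exact distributions, true boundaries and global minimizers.

## A Proof of Theorem 1

The assumptions below are numbered as in Wang et al. (2025).

**Theorem 2 (full version of Theorem 1).** *In the setting of Sections 3 and 4.1, let $(f^*_{\tilde X},g^*_{\tilde X},f^*_Y,g^*_Y)$ minimize (3). Assume:*

1. *Frames are one-hot vectors, and $|\mathcal X|=|\tilde{\mathcal X}|=|\mathcal Y|=n$.*
2. *Segment boundaries lie exactly where $y^*(X_t)\ne y^*(X_{t+1})$.*
3. *$c$ is an optimal Euclidean K-means quantizer with $n$ clusters.*
4. *$y^*$ is decomposable: the transcript lists the labels of the segments.*
5. *The encoders are decomposable: each applies one map to every token.*
6. *(L1) and (L2) hold.*

*Then $f^*_{\tilde X}$ and $f^*_Y$ are bijections onto a common image, and the recognizer (4) satisfies*

$$D_{\rm KL}\big(p_Y\,\|\,\mathbb E_X[q^*_{Y|X}]\big)=0.$$

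*If $N=1$, or if $P$ has distinct columns (in particular, if it has full column rank), then also*

$$y^*(x)=\arg\max_{y\in\mathcal Y^L}q^*_{Y|X}(y\mid x)\qquad\text{for all }x\in\mathcal X^T.$$

We use one lemma, proved in Appendix B.

**Lemma 1.** *Let an $n\times n$ matrix $A$ have $n$ distinct eigenvalues, each with an eigenvector $u$ such that $\pi^\top u\ne0$. If $RA=AR$ and $\pi^\top R=\pi^\top$, then $R=I$.*

*Proof of Theorem 2.* After reducing to a single alphabet, we show that (i) the encoders are injective, (ii) they differ by a symmetry of the language, and (iii) this symmetry is the identity.

Every syllable occurs, so by (1) the map $y^*:\mathcal X\to\mathcal Y$ is onto, and hence bijective. Each segment therefore repeats a single frame vector, which pooling returns, and all $n$ vectors occur. With $n$ centroids the optimal distortion is zero, so $c$ separates these vectors. Name each speech token after its syllable. Then $c\circ m(x)=y^*(x)$ for every $x$, and $\tilde X$ and $Y$ have the same distribution $p$.

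Using one injective encoder for both modalities gives $H(E)=H(Y)$, which is feasible. By (M2), the infimum in (3) is thus zero, so the minimizer has $q_{\tilde X}=q_Y=p$. Write $\phi=f^*_{\tilde X}$ and $\psi=f^*_Y$.

(i) Suppose $\phi(a)=\phi(b)$ with $a\ne b$. The length-$N$ opening blocks $abab\cdots$ and $baba\cdots$ have the same encoding, and by (M1) both have positive probability. By (2), the distribution of the second block depends on the first only through its encoding. So $A$ has two equal rows, and hence a zero eigenvalue, contradicting (L1). The same argument applies to $\psi$.

(ii) Injective maps preserve entropy, so $H(E\mid S)=H(Y)$. The constraint in (3) now reads

$$I(E;S)=H(E)-H(Y)\le0.$$

Thus $E$ is independent of $S$, which means that $\phi(Y)$ and $\psi(Y)$ have the same distribution. Since every syllable occurs, $\phi$ and $\psi$ have the same image. Therefore $\sigma=\psi^{-1}\circ\phi$ is a permutation of $\mathcal Y$ with $\sigma(Y)\sim p$. The recognizer (4) outputs $\sigma(y^*(x))$, so its output distribution is $p$, as claimed.

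(iii) It remains to show that $\sigma$ is the identity. Columns $a$ and $\sigma(a)$ of $P$ are equal, which settles the case of distinct columns.

If $N=1$, then $\pi>0$ by (M1). Since $\sigma$ preserves the distribution of $(Y_1,Y_2)$,

$$\pi_{\sigma(a)}=\pi_a,\qquad A_{\sigma(a)\sigma(b)}=A_{ab}\qquad\text{for all }a,b.$$

Equivalently, the permutation matrix $R$ of $\sigma$ satisfies $\pi^\top R=\pi^\top$ and $RA=AR$. By (L2), Lemma 1 applies and gives $R=I$. ∎

## B Proof of Lemma 1

*Proof.* The eigenspaces of $A$ are lines and $R$ commutes with $A$, so each given eigenvector $u$ satisfies $Ru=\gamma u$ for some scalar $\gamma$. Then $\gamma\,\pi^\top u=\pi^\top Ru=\pi^\top u\ne0$, so $\gamma=1$. These eigenvectors form a basis, and hence $R=I$. ∎
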